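\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\mb}{\mathsf b}
\newcommand{\mc}{\mathsf c}
\newcommand{\md}{\mathsf d}
\newcommand{\pf}{\noindent\textbf{Proof}. }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Convergence of Model-free Q-learning for $H_2/H_\infty$ Control of Stochastic Discrete-time Systems Above an Explicit Attenuation Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the Q-learning algorithm of Jiang, Wang, Zhao and Shi for the infinite horizon stochastic $H_2/H_\infty$ problem. Consider a stabilizable, exactly observable plant with $n$ states and optimal $H_\infty$ level $\gamma_\infty$. If the prescribed level satisfies $\gamma>6n\gamma_\infty$, we prove that the iteration started from zero is well defined and converges, at an explicit geometric rate, to a stabilizing solution of the coupled generalized algebraic Riccati equations (GAREs). The factor $6n$ can be replaced by a multiple of the logarithm of a time constant of the plant. Under the same conditions, small sampling errors cause only proportional errors in the learned gains. We also show that the original convergence theorem, which places no such condition on $\gamma$, fails for a plant with two states and a unique stabilizing solution. Moreover, no constant independent of the plant can take the place of $6n$.
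\end{abstract}

\section{Introduction}
Mixed $H_2/H_\infty$ control seeks a feedback that attenuates disturbances to a prescribed level and minimizes the output energy under the worst disturbance. Limebeer et al.~\cite{LAH} formulated this task as a nonzero-sum game. Chen and Zhang~\cite{CZ} treated state-dependent noise, and Zhang et al.~\cite{ZHX} treated the discrete-time infinite horizon case. The equilibrium is described by coupled GAREs, which are commonly solved by running the finite horizon recursion until it settles.

Reinforcement learning (RL) can carry out such a recursion from data. Al-Tamimi et al.~\cite{ALA} developed Q-learning for zero-sum games, and Du et al.~\cite{DMZ} proved convergence for one controller with random system parameters. In both settings the Riccati map preserves the order of matrices. Nonzero-sum games lack this property, and much less is known about them. Papavassilopoulos et al.~\cite{PMC} obtained existence of equilibria from norm conditions on the data. Weeren et al.~\cite{WSE} analyzed convergence for scalar differential games. Nortmann et al.~\cite{NMSM} gave local convergence criteria for iterative and data-driven algorithms. Salizzoni et al.~\cite{SHK} observed cycles and other nonconvergent orbits numerically and left global convergence open. The recent guarantees in~\cite{SHNK} concern the open-loop recursion, not the feedback one.

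For the stochastic $H_2/H_\infty$ game, Jiang et al.~\cite{JWZS} proposed a model-free Q-learning algorithm. Their main result, \cite[Theorem~2]{JWZS}, asserts convergence to the solution for stabilizable, exactly observable and sufficiently excited plants, without a rate. Its proof compares the iterates with the costs of an arbitrary pair of policies \cite[Lemma~4]{JWZS}. In a Nash update, however, each player minimizes only with the other player's policy fixed, so this comparison is not available.

This paper supplies a convergence theorem for that algorithm. The contributions are the following.
\begin{itemize}
\item[1.] Under the assumptions of~\cite{JWZS} and the condition $\gamma>6n\gamma_\infty$, or its logarithmic alternative, we prove geometric convergence from zero (Theorem~\ref{thm:main}). Unlike local criteria such as those of~\cite{NMSM}, the result assumes neither that a solution exists nor that the initial point is near one. No stabilizing initial gain is needed. The limit is the only stabilizing solution below an explicit cost bound.
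\item[2.] Under the same conditions, we bound the effect of replacing expectations by sample averages (Theorem~\ref{thm:data}). The analysis in~\cite{JWZS} uses exact expectations.
\item[3.] We disprove \cite[Theorem~2]{JWZS} as stated (Proposition~\ref{prop:ex}). We also show that the algorithm can break down on solvable problems with arbitrarily large $\gamma/\gamma_\infty$ (Theorem~\ref{thm:neg}). We do not claim that the growth rate of our factor is optimal.
\end{itemize}
The main step is a small-gain estimate for the difference of two equilibria. One ingredient is borrowed: Lemma~\ref{lem:emb} is a state-space form of the matrix Carleson embedding theorem of Culiuc and Treil~\cite{CT}, combined with the classical logarithmic bound for triangular truncation~\cite{KP}.

Section II formulates the problem. Section III describes the algorithm and proves convergence. Section IV contains the counterexamples, and Section V concludes. The longer proofs are in the Appendix.

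\emph{Notations}: $|x|$ is the Euclidean norm and $|x|_M^2=x^TMx$. Symmetric matrices are ordered as quadratic forms. For random sequences, $\langle a,b\rangle=\sum_kE\,a_k^Tb_k$, $\|a\|^2=\langle a,a\rangle$ and $\|a\|_M^2=\sum_kE|a_k|_{M_k}^2$, summed over the time interval under discussion. The sequence $(\Gamma_kx_k)$ is written $\Gamma x$.

\section{Problem formulation and preliminary}
Consider the system
\begin{equation}\label{sys}
x_{k+1}=\bA_kx_k+\bB_ku_k+\bC_kv_k,\qquad y_k=\begin{bmatrix}Q^{1/2}x_k\\u_k\end{bmatrix},
\end{equation}
with state $x_k\in\mathbb R^n$, control $u_k$, disturbance $v_k$ and $Q\ge0$. The triples $(\bA_k,\bB_k,\bC_k)$ are independent copies of a random triple $(\bA,\bB,\bC)$ with finite second moments. The inputs at time $k$ are square integrable functions of the earlier triples. The model of~\cite{JWZS} is the case
\[
\bA=A_1+\omega A_2,\quad\bB=B_1,\quad\bC=C_1+\omega C_2,\quad E\omega=0,\quad E\omega^2=1.
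\]
Except in the sampling step, only independence and the second moments are used.

\begin{definition}
A time-invariant closed loop is asymptotically stable in the mean square (ASMS) if $E|x_k|^2\to0$ for every $x_0$. A matrix $K$ is admissible if the loop $u=Kx$, $v=0$ is ASMS.
\end{definition}
An ASMS loop decays exponentially, so square summable inputs produce square summable states.

\begin{definition}
The gain from an input to an output is the induced norm with respect to $\|\cdot\|$, for zero initial state. The gain from $v$ to $y$ under $u=Kx$ is denoted by $\|\mathcal L_K\|$, and $\gamma_\infty$ is its infimum over admissible $K$.
\end{definition}

\begin{definition}
For a loop $\xi_{k+1}=\bF_k\xi_k$ with horizon $N\le\infty$, the Gramian $O_k$ of an output $\Gamma\xi$ is given by $|\xi|_{O_k}^2=\sum_{k\le j<N}E|\Gamma_j\xi_j|^2$, where $\xi_k=\xi$. Thus $O_k=0$ for $k\ge N$.
\end{definition}

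We shall meet auxiliary systems
\begin{equation}\label{aux}
\xi_{k+1}=\bF_k\xi_k+\bG_ke_k,\qquad t\le k<N,
\end{equation}
obtained from \eqref{sys} by linear state feedback with deterministic coefficients. When $N=\infty$ they are time-invariant and ASMS. The first lemma is the available storage construction of Willems~\cite{Wil}.

\begin{lemma}\label{lem:sto}
Suppose that an output $\Gamma\xi$ of \eqref{aux} has finite Gramian $W_k$ and gain less than $g$. Then there are matrices $\Sigma_k\ge W_k$ such that, for all vectors $\xi,e$,
\[
|\Gamma_k\xi|^2+E|\bF_k\xi+\bG_ke|^2_{\Sigma_{k+1}}\le|\xi|_{\Sigma_k}^2+g^2|e|^2 .
\]
\end{lemma}
\pf Let $|\xi|^2_{\Sigma_k}$ be the supremum of $\|\Gamma\xi\|^2-g^2\|e\|^2$ over the inputs from time $k$ on. This quadratic functional is uniformly concave in $e$. Hence the supremum is a finite quadratic form, attained by an input linear in $\xi$. The choice $e=0$ gives $\Sigma_k\ge W_k$. An arbitrary first input followed by the maximizer gives the inequality.\eop

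As in~\cite{JWZS}, two assumptions are made throughout.
\begin{assumption}\label{as1}
An admissible $K$ exists.
\end{assumption}
\begin{assumption}\label{as2}
The system is exactly observable: $u\equiv0$, $v\equiv0$ and $y\equiv0$ almost surely imply $x_0=0$.
\end{assumption}

Fix $\gamma_0>\gamma_\infty$. By Lemma~\ref{lem:sto} and Assumption~\ref{as2}, there are $K_0$ and $Z>0$ with
\begin{equation}\label{cert}
|x|_Q^2+|K_0x|^2+E|(\bA+\bB K_0)x+\bC v|_Z^2\le|x|_Z^2+\gamma_0^2|v|^2
\end{equation}
for all $x,v$. There are also positive integers $m,\kappa$ such that every trajectory satisfies
\begin{equation}\label{obs}
|x_0|_Z^2\le\kappa\sum_{k=0}^{m-1}E\big(|y_k|^2+\gamma_0^2|v_k|^2\big).
\end{equation}
Indeed, the minimum of the sum over all inputs is attained and is a quadratic form in $x_0$. Its kernel consists of the states with $y_0=\dots=y_{m-1}=0$ under zero inputs. These kernels decrease with $m$, and their intersection is trivial. If $Q>0$, one can take $m=1$ and any integer $\kappa$ with $Z\le\kappa Q$.

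Fix any such $K_0,Z,m,\kappa$, and put
\begin{equation}\label{nu}
\tau=9m\kappa,\qquad \nu=\min\{2n,\ \lceil\log_2\tau\rceil+3\}\ge2 .
\end{equation}
These quantities appear only in the analysis. The algorithm does not use them.

\begin{problem}\label{prob}
Given $\gamma>0$, let $J_1=\gamma^2\|v\|^2-\|y\|^2$ and $J_2=\|y\|^2$. Find $K_1,K_2$ such that
\begin{itemize}
\item[1)] $K_2$ is admissible and the loop $u=K_2x$, $v=K_1x$ is ASMS;
\item[2)] $\|\mathcal L_{K_2}\|<\gamma$;
\item[3)] among square summable trajectories, $v=K_1x$ minimizes $J_1$ when $u=K_2x$, and $u=K_2x$ minimizes $J_2$ when $v=K_1x$.
\end{itemize}
\end{problem}

For a pair $P=(P_1,P_2)$ of symmetric matrices, set $\Delta_1=\gamma^2I+E\bC^TP_1\bC$ and $\Delta_2=I+E\bB^TP_2\bB$, and consider
\begin{equation}\label{gains}
\begin{bmatrix}\Delta_1&E\bC^TP_1\bB\\E\bB^TP_2\bC&\Delta_2\end{bmatrix}
\begin{bmatrix}K_1\\K_2\end{bmatrix}=-\begin{bmatrix}E\bC^TP_1\bA\\E\bB^TP_2\bA\end{bmatrix}.
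\end{equation}
Call $P$ \emph{regular} if $\Delta_1>0$, $\Delta_2>0$ and the block matrix is invertible. For regular $P$, let $\bF=\bA+\bB K_2+\bC K_1$ and
\[
\mathcal R(P)=\big(\gamma^2K_1^TK_1-Q-K_2^TK_2+E\bF^TP_1\bF,\ \ Q+K_2^TK_2+E\bF^TP_2\bF\big).
\]
The coupled GAREs of \cite{ZHX,JWZS} are $P=\mathcal R(P)$. A regular solution is \emph{stabilizing} if its gains satisfy 1). They then solve Problem~\ref{prob}, as is recalled after \eqref{id1}.

\section{Model-free RL for the stochastic $H_2/H_\infty$ problem}
\subsection{Q-functions and the Exact Iteration}
Let $z=[x^T\ u^T\ v^T]^T$ and $\Pi(M)=E\,[\bA\ \bB\ \bC]^TM[\bA\ \bB\ \bC]$. The algorithm of~\cite{JWZS} starts from $P^{(0)}=0$ and forms the Q-functions $z^TH_l^{(i+1)}z$, where
\begin{equation}\label{H}
H_1^{(i+1)}=\operatorname{diag}(-Q,-I,\gamma^2I)+\Pi(P_1^{(i)}),\qquad
H_2^{(i+1)}=\operatorname{diag}(Q,I,0)+\Pi(P_2^{(i)}).
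\end{equation}
Every coefficient in \eqref{gains} is a block of one of these two matrices, so they determine the gains $K_l^{(i+1)}$. Substituting $u=K_2^{(i+1)}x$ and $v=K_1^{(i+1)}x$ in the Q-functions gives $x^TP_l^{(i+1)}x$. As noted in \cite[Lemma~2]{JWZS}, this amounts to
\begin{equation}\label{iter}
P^{(i+1)}=\mathcal R(P^{(i)}),\qquad P^{(0)}=0 .
\end{equation}
The iteration is \emph{well defined} if every $P^{(i)}$ is regular.

\subsection{Implementation from Data}
Take probing vectors $z_1,\dots,z_J$ whose outer products $z_jz_j^T$ span the symmetric matrices. This is the excitation condition of~\cite{JWZS}. As there, generate $N_u$ independent successor states $x_{j1}^+,\dots,x_{jN_u}^+$ from each $z_j$. Let $\hat\Pi(M)$ be the symmetric least squares solution $H$ of
\[
z_j^THz_j=\frac1{N_u}\sum_{l=1}^{N_u}(x_{jl}^+)^TMx_{jl}^+,\qquad j=1,\dots,J .
\]
The map $\hat\Pi$ is linear. It equals $\Pi$ when the averages are replaced by expectations. The sampled algorithm uses such an estimate $\hat\Pi_i$ in step $i$ of \eqref{H}, and its iterates carry hats. One batch of data may serve for all steps.

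\subsection{Convergence and Stability Analysis}
Replacing $\bC$ by $\bC/\gamma$ and $v$ by $\gamma v$, we take $\gamma=1$ in the proofs. Write $X=-P_1$, $Y=P_2$, $L=K_1$ and $K=K_2$.

An \emph{equilibrium sequence} $(X_k,Y_k)$ is one of the following:
\begin{itemize}
\item the sequence given by $P^{(N-k)}$, $0\le k\le N<\infty$, provided the first $N$ updates are defined;
\item a constant sequence given by a stabilizing solution, with $N=\infty$.
\end{itemize}
The matrices $K_k,L_k,\bF_k,\Delta_{1,k},\Delta_{2,k}$ are computed from $(X_{k+1},Y_{k+1})$. We often drop the index $k$ and write $+$ for $k+1$. Equation \eqref{gains} becomes
\begin{equation}\label{foc}
K=-E\bB^TY_+\bF,\qquad L=E\bC^TX_+\bF .
\end{equation}
The effect of each player on the other's cost is described by
\[
R=E\bC^TY_+\bF,\qquad S=K+E\bB^TX_+\bF .
\]
For a square summable trajectory starting at time $t$, put $e=u-Kx$ and $f=v-Lx$. Expanding one step with \eqref{foc} and summing gives
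\begin{align}
\|y\|^2&=|x_t|^2_{Y_t}+\|e\|^2_{\Delta_2}&&\text{if }f=0,\label{id2}\\
\|y\|^2-\|v\|^2&=|x_t|^2_{X_t}-\|f\|^2_{\Delta_1}&&\text{if }e=0.\label{id1}
\end{align}
Thus $Y$ and $Y-X$ are the Gramians of $y$ and $v$ in the loop $(K,L)$. Taking $v=0$ in \eqref{id1} then yields $0\le X\le Y$. For a stabilizing solution these identities give part 3) of Problem~\ref{prob}. They also give part 2), since the gain from $f$ to $v$ is finite.

Let $(x,v,y)$ be an \emph{equilibrium path}, meaning $e=f=0$. Let primes denote any square summable trajectory that starts from zero at the same time and is driven by the same noise. The same expansion gives
\begin{equation}\label{bil}
\langle y',y\rangle=\langle f',Rx\rangle,\qquad
\langle y',y\rangle-\langle v',v\rangle=\langle e',Sx\rangle .
\end{equation}

We need to pass from bounds on free motions to bounds on forced motions. Say that a Gramian $W$ \emph{decays from time $k$} if every free motion satisfies $E|\xi_{k+\tau}|^2_{W_{k+\tau}}\le\frac14|\xi_k|^2_{W_k}$.

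\begin{lemma}\label{lem:emb}
In \eqref{aux}, let $W$ be a Gramian that decays from every time $k>t$. Suppose that an output $\Gamma\xi$ has Gramian at most $\sigma^2W_k$ for all $k\ge t$.
\begin{itemize}
\item[(a)] If $\Sigma_k\ge W_k$ and $E|\bF_k\xi+\bG_ke|^2_{\Sigma_{k+1}}\le|\xi|^2_{\Sigma_k}+|e|^2_{\Delta_k}$ for all $k,\xi,e$, then
\[
\|\Gamma\xi\|^2\le\nu^2\sigma^2\big(|\xi_t|^2_{\Sigma_t}+\|e\|_\Delta^2\big).
\]
\item[(b)] If the output defining $W$ has gain at most $g$, then $\Gamma\xi$ has gain at most $\nu\sigma g$.
\end{itemize}
\end{lemma}
\pf See Appendix~\ref{app:emb}.\eop

By the one-step form of \eqref{id2}, the inequality assumed in (a) holds in the loop $(K,L)$ with $\bG=\bB$, $\Sigma=W=Y$ and $\Delta=\Delta_2$.

For the rest of this section, assume
\begin{equation}\label{cond}
\gamma\ge3\nu\gamma_0 .
\end{equation}
After normalization, \eqref{cert} and \eqref{obs} hold with $\gamma_0$ replaced by $\varepsilon=1/(3\nu)\le1/6$.

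\begin{lemma}\label{lem:dec}
Let $W$ and $D$ be the Gramians of $y$ and $v$ in a linear closed loop of \eqref{sys}. If $D_j\le W_j\le2Z$ for all $j\ge k$, then $W$ decays from time $k$.
\end{lemma}
\pf Put $V=W+D$, so that $W\le V\le2W\le4Z$. By \eqref{obs}, the quantity $E|x_j|^2_{V_j}$ shrinks at least by the factor $1-1/(4\kappa)$ in any $m$ steps. This is trivial if the steps pass the horizon. Finally, $2(1-1/(4\kappa))^{9\kappa}\le2e^{-9/4}<1/4$.\eop

\begin{lemma}\label{lem:bd}
The iteration \eqref{iter} is well defined. Consider an equilibrium sequence with $N<\infty$, or with $N=\infty$ and $Y\le2Z$. The Gramian $W$ of $y$ in the loop $(K_0,L)$ satisfies
\begin{equation}\label{bd}
0\le X_k\le Y_k\le W_k\le\tfrac98Z .
\end{equation}
If $N=\infty$, that loop is ASMS.
\end{lemma}
\pf First suppose $0\le X_+\le Y_+\le\frac98Z$, and put $\mu=1/5$. By \eqref{cert}, $E\bC^TY_+\bC\le\frac98\varepsilon^2I\le\mu^2I$. With the Cauchy--Schwarz inequality this gives
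\begin{equation}\label{mu}
\Delta_1\ge(1-\mu^2)I,\qquad |e^TE[\bB^TM\bC]f|\le\mu|e|_{\Delta_2}|f|\quad\text{for }M=X_+,Y_+ .
\end{equation}
A null vector $(f,e)$ of the block matrix in \eqref{gains} therefore satisfies $(1-\mu^2)|f|\le\mu|e|_{\Delta_2}\le\mu^2|f|$, so it is zero. Hence the pair is regular.

For finite $N$ we use induction. If \eqref{bd} holds for $k\ge1$, the step at $k=0$ is defined, and $Y$ decays from every $k\ge1$ by Lemma~\ref{lem:dec}. The Gramian of $Lx$ is $Y-X\le Y$. Lemma~\ref{lem:emb}(a) and \eqref{id2} show that $\|v\|\le\nu\|y\|$ on every trajectory with $v=Lx$. Take $u=K_0x$ and sum \eqref{cert}:
\[
\|y\|^2\le|x_0|_Z^2+\varepsilon^2\|v\|^2\le|x_0|_Z^2+\tfrac19\|y\|^2 .
\]
Thus $W_0\le\frac98Z$, while \eqref{id2} gives $Y_0\le W_0$.

For $N=\infty$, Lemmas~\ref{lem:emb} and~\ref{lem:dec} again give $\|v\|\le\nu\|y\|$ on square summable trajectories with $v=Lx$. Use $K_0$ before time $T$ and $K$ afterwards. Then
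\[
\|y\|^2\le2\Big(\sum_{k<T}E|y_k|^2+E|x_T|_Z^2\Big)\le2|x_0|_Z^2+\tfrac29\|y\|^2 .
\]
The resulting bound does not depend on $T$. Hence $y$ and $v$ are square summable in the loop $(K_0,L)$, and by \eqref{obs} so is $x$. The preceding paragraph now applies.\eop

From now on, equilibrium sequences are those covered by Lemma~\ref{lem:bd}. The next lemma shows that $R$ and $S$ are of order $1/\nu$. This will offset the factor $\nu$ in Lemma~\ref{lem:emb}.

\begin{lemma}\label{lem:cpl}
Put $r=5/(12\nu)$, $s=9/(25\nu)$ and $g=5/8$. In the loop $(K,L)$, the Gramians of $Rx$ and $\Delta_2^{-1/2}Sx$ are at most $r^2Y$ and $s^2Y$. The gain from $f$ to $y$ is at most $g$.
\end{lemma}
\pf See Appendix~\ref{app:cpl}.\eop

Take a second equilibrium sequence, marked by tildes, and write $\delta X=X-\tilde X$, and so on. By \eqref{foc},
\[
Q+\tilde K^TK+E\tilde\bF^TY_+\bF=Y-\delta L^TR,\qquad
Q+\tilde K^TK+E\tilde\bF^T\tilde Y_+\bF=\tilde Y+\tilde R^T\delta L .
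\]
Subtract these equations, do the same for $X$, and subtract the two copies of \eqref{foc}. The result is the exact linear system
\begin{equation}\label{diff}
\begin{aligned}
\delta Y&=E\tilde\bF^T\delta Y_+\bF+\delta L^TR+\tilde R^T\delta L,&
\tilde\Delta_2\delta K&=-E\bB^T\delta Y_+\bF-E[\bB^T\tilde Y_+\bC]\delta L,\\
\delta X&=E\tilde\bF^T\delta X_+\bF+\delta K^TS+\tilde S^T\delta K,&
\tilde\Delta_1\delta L&=E\bC^T\delta X_+\bF+E[\bC^T\tilde X_+\bB]\delta K .
\end{aligned}
\end{equation}
It also holds with the tilded and untilded coefficients exchanged.

\begin{lemma}\label{lem:con}
Let $T<\infty$ be at most both horizons, with $Y_k,\tilde Y_k>0$ for $k\le T$. Let symmetric matrices $\delta X_k,\delta Y_k$ and matrices $\delta K_k,\delta L_k$ satisfy \eqref{diff} and its exchanged version for $k<T$. Let $d_k$ be the least number with
\[
\max\{|\xi^T\delta X_kx|,\,|\xi^T\delta Y_kx|\}\le d_k|\xi|_{\tilde Y_k}|x|_{Y_k}\quad\text{for all }\xi,x .
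\]
Then $d_0\le9\beta^{-T}d_T$, where $\beta=e^{1/(20\tau)}$.
\end{lemma}
\pf See Appendix~\ref{app:con}.\eop

We can now state the main result, in the original scaling.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let $\gamma\ge3\nu\gamma_0$, with the constants of \eqref{cert}--\eqref{nu}. If $\gamma>6n\gamma_\infty$, this condition is met by choosing $\gamma_0=\gamma/(6n)$. Then:
\begin{itemize}
\item[1)] The iteration \eqref{iter} is well defined and converges to a stabilizing solution $P^*$. For $l=1,2$, all $i\ge0$ and all $x$,
\[
\big|x^T(P_l^{(i)}-P_l^*)x\big|\le25\kappa\,e^{-i/(20\tau)}\,x^TZx .
\]
The Q-functions and the gains converge at the same rate.
\item[2)] The limiting gains solve Problem~\ref{prob}, with $\|\mathcal L_{K_2^*}\|\le0.54\gamma$ and $P_2^*\le\frac98Z$.
\item[3)] No other stabilizing solution satisfies $P_2\le2Z$.
\end{itemize}
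\end{theorem}
\pf The iteration is well defined by Lemma~\ref{lem:bd}. For $i\ge m$, applying \eqref{obs} to an equilibrium path gives $2Y^{(i)}\ge2Y^{(i)}-X^{(i)}\ge Z/\kappa$.

Apply Lemma~\ref{lem:con} to the sequences with horizons $j>i\ge m$, taking $T=i-m$. The differences $\delta X_T,\delta Y_T$ lie between $-\frac98Z$ and $\frac98Z$, so $d_T\le9\kappa/4$. Therefore
\[
\big|x^T(P_l^{(i)}-P_l^{(j)})x\big|\le9\cdot\tfrac{9\kappa}4\cdot\tfrac98\,\beta^{m-i}|x|_Z^2\le25\kappa\beta^{-i}|x|_Z^2 .
\]
Thus the iterates converge, with the stated bound for $i\ge m$. For $i<m$ the bound follows from \eqref{bd}.

The set $0\le X\le Y\le\frac98Z$ is compact and convex, and consists of regular pairs. So the limit is a regular fixed point, and the gains are Lipschitz functions on this set. Sum the one-step forms of \eqref{id2} and \eqref{id1} at the limit over finite intervals. Since $X,Y,Y-X\ge0$, the signals $y$ and $v$ are square summable in both loops $(K,L)$ and $(K,0)$. Both loops are ASMS by \eqref{obs}. This proves 1).

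For $u=Kx$ and $x_0=0$, we obtain from \eqref{id1}, \eqref{mu} and Lemma~\ref{lem:cpl} that
\[
\|v\|^2=\|y\|^2+\|f\|^2_{\Delta_1}\ge\big(1+\tfrac{24}{25}\cdot\tfrac{64}{25}\big)\|y\|^2 .
\]
This gives 2). Finally, apply Lemma~\ref{lem:con} to two stabilizing solutions with $P_2\le2Z$. Both have $P_2>0$ by \eqref{obs}. Here $d_T=d_0$ for all $T$, so $d_0=0$.\eop

The next theorem concerns the algorithm as it is run on data.

\begin{theorem}\label{thm:data}
Under the hypotheses of Theorem~\ref{thm:main}, there are $\eta_0,c>0$ and $i_0$, depending on the plant and on $\gamma$, with the following property. If $\eta:=\sup_i\|\hat\Pi_i-\Pi\|\le\eta_0$, then every sampled update is defined, and for $i\ge1$
\[
\|\hat P^{(i)}-P^*\|+\|\hat K_1^{(i)}-K_1^*\|+\|\hat K_2^{(i)}-K_2^*\|\le c\big(e^{-i/(40\tau)}+\eta\big).
\]
For $i\ge i_0$, the learned gains satisfy parts 1) and 2) of Problem~\ref{prob} on the true plant.

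If one batch with fixed probing vectors is used in all steps, then $\eta\to0$ almost surely as $N_u\to\infty$. If in addition $(\bA,\bB,\bC)$ has finite fourth moments, then $E\eta^2=O(1/N_u)$.
\end{theorem}
\pf Let $\mathcal J$ be the derivative of $\mathcal R$ at $P^*$. The identities \eqref{diff} hold for one update of any two regular pairs. Differentiating them shows that the orbits of $\mathcal J$, read backwards, solve \eqref{diff} with both sets of coefficients taken at $P^*$. By Lemma~\ref{lem:con}, the expression $\|\delta\|_*=\sup_{T\ge0}\beta^T\|\mathcal J^T\delta\|$ is finite. It is a norm in which $\|\mathcal J\|_*\le\beta^{-1}$.

The update is smooth in $(P,\Pi)$ at regular points. Hence, on a small ball around $P^*$ and for small $\eta$,
\[
\|\hat P^{(i+1)}-P^*\|_*\le\beta^{-1/2}\|\hat P^{(i)}-P^*\|_*+c_1\eta ,
\]
and the ball is invariant. The exact iteration reaches its interior after finitely many regular steps. By continuity, so does the sampled one if $\eta_0$ is small. Iterating the inequality proves the error bound. Parts 1) and 2) of Problem~\ref{prob} are open conditions on the gains, which gives the second claim after decreasing $\eta_0$.

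Finally, $\hat\Pi-\Pi$ is a fixed linear function of the centered sample means of $x^+_{jl}(x^+_{jl})^T$. The last claims follow from the strong law of large numbers and the variance formula for a sample mean.\eop

\section{Examples on the role of the attenuation level}
We first show that solvability of Problem~\ref{prob} does not imply convergence. Take $\gamma=1$, $C_2=0$ and
\begin{equation}\label{ex}
A_1=\begin{bmatrix}0.471&0\\0&0.98\end{bmatrix},\quad
A_2=\begin{bmatrix}0&0\\0&0.1\end{bmatrix},\quad
B_1=\begin{bmatrix}1\\0\end{bmatrix},\quad
C_1=\begin{bmatrix}1.5\\0\end{bmatrix},\quad
Q=\frac19\begin{bmatrix}2&1\\1&2\end{bmatrix}.
\end{equation}
The open loop is ASMS and $Q>0$, so both assumptions hold.

\begin{proposition}\label{prop:ex}
For \eqref{ex}, the coupled GAREs have exactly one stabilizing solution, and \eqref{iter} is well defined. The gains generated by \eqref{iter} do not converge to the gains of that solution.
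\end{proposition}
\pf Put $a=0.471$, $\alpha=0.98$, $q=2/9$ and $w=9/4$. In this proof $X,Y$ are the $(1,1)$ entries of $-P_1,P_2$, and $\xi,\eta$ are their $(1,2)$ entries. The block matrix in \eqref{gains} has determinant $D=Y+\Delta_1$, where $\Delta_1=1-wX$. With $p=a/D$, the iteration reads
\[
X\mapsto q+p^2(Y^2+X\Delta_1),\qquad Y\mapsto q+p^2(Y^2+Y),
\]
\[
\begin{bmatrix}\xi\\\eta\end{bmatrix}\mapsto\frac19\begin{bmatrix}1\\1\end{bmatrix}+\alpha G\begin{bmatrix}\xi\\\eta\end{bmatrix},\qquad
G=\frac pD\begin{bmatrix}\Delta_1(1+Y)+wY^2&\Delta_1(Y-X)\\wY(1+Y)&\Delta_1(1+Y)\end{bmatrix}.
\]
The control gain is $K_2=-[\,pY\ \ \ \alpha(wY\xi+\Delta_1\eta)/D\,]$, and the first entry of $K_1$ is $1.5pX$.

If $0\le X\le Y$ and $\Delta_1>0$, then $Y^2+X\Delta_1\le D^2$. The next value of $X$ is then at most $q+a^2<1/w$. So the iteration is well defined, $G$ has nonnegative entries, and $\xi,\eta\ge0$ along it.

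At a stabilizing solution put $U=pY>0$, $V=pwX>0$ and $\ell=U+q/U$. The equations for $X,Y$ are equivalent to
\begin{equation}\label{scal}
p^2+\ell p=1,\qquad V^2+\ell V=w(q+U^2),\qquad \Phi(U):=U+p-V=a .
\end{equation}
The first two equations determine $p,V>0$ from $U$. The condition $\Delta_1>0$ means $V<p$, that is, $w(q+U^2)<1$. Here this is $U<\sqrt q$. On this interval,
\[
\Phi'=1-\frac{2wU}{2V+\ell}-\ell'\Big(\frac p{2p+\ell}-\frac V{2V+\ell}\Big)>0 ,
\]
because $\ell'<0$, $V<p$ and $(2V+\ell)^2\ge\frac{26}9+9U^2>(2wU)^2$. Moreover, $\Phi(\sqrt q)=\sqrt q>a$. At $U=0.46$,
\[
p-V=\frac{1-w(q+U^2)}{p+V+\ell}\le\frac{0.0239}{2.18}<0.011 ,
\]
so $\Phi(0.46)<a$. Hence \eqref{scal} has exactly one root, and $0.46<U<a$.

At this root $\ell<1$, so $0.6<p<1$. Also,
\[
G_{11}=\frac{a-U}a\,(p+U)+\frac Ua\,wU>1.035,\qquad G_{22}=\frac{a-U}a\,(p+U)<1 .
\]
Thus $\alpha G_{11}>1>\alpha G_{22}$, and $\det(I-\alpha G)<0$. This determines the stationary $\xi,\eta$ uniquely. Each $(2,2)$ entry then solves a scalar affine fixed point equation with slope $0.9704$. Both loops in part 1) of Problem~\ref{prob} are triangular, with first diagonal entries $p$ and $p-V$ in $(0,1)$, so they are ASMS. This proves existence and uniqueness.

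Suppose the gains converged to those of the solution. Then $U$, $V$ and $p=a-U+V$ would converge, and hence so would $X$ and $Y$. Eventually $\alpha G_{11}>1$, so $\xi$ would grow by at least $1/9$ at each step. The second entry of $K_2$ would tend to $-\infty$, a contradiction.\eop

\begin{remark}
The cost restriction in part 3) of Theorem~\ref{thm:main} cannot be dropped. Consider $x_{k+1}=0.8x_k+u_k+1.5v_k$ with $Q=q$ and $\gamma=1$, for which $\gamma_\infty\le7.5\sqrt q$. The function $\Phi$ in \eqref{scal} tends to $0$ and to $\sqrt{4/9-q}$ at the two ends of its interval, while $\Phi(\sqrt q)\to1$ as $q\to0$. Hence $\Phi=0.8$ has at least two roots for small $q$. There are therefore two stabilizing solutions at arbitrarily large $\gamma/\gamma_\infty$.
\end{remark}

One might hope that a fixed margin, such as $\gamma>10\gamma_\infty$, suffices for all plants. It does not.

\begin{theorem}\label{thm:neg}
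For every $c>0$ there are a deterministic plant satisfying Assumptions~\ref{as1} and~\ref{as2} and a level $\gamma>c\gamma_\infty$ for which a stabilizing solution exists, but \eqref{iter} is not well defined.
\end{theorem}
\pf See Appendix~\ref{app:neg}.\eop

\section{Conclusion}
For stabilizable, exactly observable plants with $\gamma\ge3\nu\gamma_0$, and in particular with $\gamma>6n\gamma_\infty$, the Q-learning algorithm of~\cite{JWZS} converges geometrically from zero and tolerates small sampling errors. Existence of a solution does not suffice for convergence, even together with a fixed attenuation margin. We have not determined the smallest sufficient factor, and the constants in the sampling bound are not explicit. Both questions deserve further study.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:emb}}\label{app:emb}
Part (b) follows from (a) by applying Lemma~\ref{lem:sto} with $g'>g$ and letting $g'\downarrow g$. In (a) we may take $\sigma=1$. Let $O_k$ be the Gramian of $\Gamma\xi$, and put $\mathcal E=|\xi_t|^2_{\Sigma_t}+\|e\|_\Delta^2$.

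\emph{The bound $2n$.} We use the Bellman function with a parameter from \cite{CT,NPTV}. Since $0\le O_k\le\Sigma_k$, there is a basis in which these forms are $\operatorname{diag}(\theta_js_j)$ and $\operatorname{diag}(s_j)$, with $\theta_j\in[0,1]$. Let $M_k$ be the linear map $\operatorname{diag}(\theta_j)$ in that basis. For $\lambda>0$ define
\[
V_k(\xi)=\min_b\big\{|\xi-b|^2_{\Sigma_k}+\lambda^{-1}|b|^2_{O_k}\big\}\le|\xi|^2_{\Sigma_k}.
\]
A minimizer is $b=\lambda(\lambda I+M_k)^{-1}\xi$. Using $\bF_kb$ as a competitor at time $k+1$ gives
\[
EV_{k+1}(\bF_k\xi+\bG_ke)\le V_k(\xi)+|e|^2_{\Delta_k}-\lambda^{-1}|\Gamma_kb|^2 .
\]
Hence $\lambda\|\Gamma(\lambda I+M)^{-1}\xi\|^2\le\mathcal E$.

Restrict to finitely many times, and put $\pi(\lambda)=\Gamma\operatorname{adj}(\lambda I+M)\xi$. This is a polynomial of degree at most $n-1$ with values in a Hilbert space, and its coefficient of $\lambda^{n-1}$ is $\Gamma\xi$. Since $0<\det(\lambda I+M_k)\le(1+\lambda)^n$, we have $\lambda(1+\lambda)^{-2n}\|\pi(\lambda)\|^2\le\mathcal E$. The polynomial
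\[
q(z)=\Big(\frac{1-z}2\Big)^{n-1}\pi\Big(\frac{1+z}{1-z}\Big)
\]
therefore satisfies $q(1)=\Gamma\xi$ and $(1-z^2)\|q(z)\|^2\le4\mathcal E$ on $[-1,1]$.

Schur's inequality \cite[Section~5.1]{BE} states that a real polynomial $q$ of degree at most $n-1$ obeys $\max|q(z)|\le n\max\sqrt{1-z^2}\,|q(z)|$, with both maxima over $[-1,1]$. Applying it to inner products with unit vectors gives $\|\Gamma\xi\|\le2n\sqrt{\mathcal E}$.

\emph{The logarithmic bound.} The initial state contributes at most $|\xi_t|_{\Sigma_t}$. An input supported in an interval $I$ leaves a state with $E|\xi|^2_\Sigma\le\|e_I\|_\Delta^2$ at the end of $I$. Its effect on all later outputs thus has norm at most $\|e_I\|_\Delta$.

Cut time into blocks of length $\tau$, and bisect each block repeatedly. An input time and a later output time in the same block are separated at exactly one of at most $\lceil\log_2\tau\rceil$ levels. At one level, the maps from left halves to right halves act on disjoint intervals. Each level therefore contributes at most $\|e\|_\Delta$. By decay, the maps from each block to the block $l\ge1$ places later contribute at most $2^{1-l}\|e\|_\Delta$ together. Summing gives $\|\Gamma\xi\|\le(\lceil\log_2\tau\rceil+3)\sqrt{\mathcal E}$.\eop

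\subsection{Proof of Lemma~\ref{lem:cpl}}\label{app:cpl}
Let $h\in[0,1]$ be least with $Y_k-X_k\le h^2Y_k$ for all $k$. Lemmas~\ref{lem:emb}(a) and~\ref{lem:dec}, with \eqref{id2}, give
\begin{equation}\label{vh}
\|v\|\le\nu h\|y\|\quad\text{on every square summable trajectory with }f=0 .
\end{equation}
Below, $(x,v,y)$ is an equilibrium path from an arbitrary time $t$, and primed trajectories start from zero at time $t$. If $N=\infty$, they are square summable because the loops $(K,L)$, $(K,0)$ and $(K_0,L)$ are ASMS.

\emph{Step 1: $\nu h\le3/5$.} Define one trajectory by $u'=Kx'$ and $v'=v$. By \eqref{id1} and \eqref{bil},
\[
\|y'\|\le\|v\|,\qquad\langle y',y\rangle=\|v\|^2 .
\]
Define another by $u''=K_0x''$ and $f''=f'$. Then \eqref{bil} gives $\langle y'',y\rangle=\|v\|^2$, and \eqref{cert} gives $\|y''\|\le\varepsilon\|v''\|$. The difference of the two trajectories has $f=0$. Thus, by \eqref{vh},
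\[
\|y''\|\le\varepsilon\|v\|+\varepsilon\nu h\|y''-y'\|\le\varepsilon\|v\|+\tfrac h3\big(\|y''\|+\|v\|\big).
\]
Since $\|v\|^2\le\|y''\|\|y\|$, it follows that $\|v\|\le\frac{3\varepsilon+h}{3-h}\|y\|$ on every equilibrium path. Minimality of $h$ yields $h(2-h)\le1/\nu\le1/2$. Hence $h<1/3$, and $\nu h\le1/(2-h)\le3/5$.

\emph{Step 2: the bound for $R$.} In the loop $(K_0,L)$, the Gramian of $Lx$ is at most $(3/5)^2W$ by \eqref{vh}. Also, $W$ decays by Lemma~\ref{lem:dec}. Let $g_0<\infty$ be the gain from $f$ to $y$ in this loop. For any input $f''$, Lemma~\ref{lem:emb}(b) and \eqref{cert} give
\[
\|y''\|\le\varepsilon\|f''+Lx''\|\le\varepsilon\big(1+\tfrac35\nu g_0\big)\|f''\| .
\]
So $g_0\le\varepsilon+g_0/5$, that is, $g_0\le r$. By \eqref{bil}, $\langle f'',Rx\rangle\le r\|f''\|\,|x_t|_{Y_t}$. Choose $f''=Rx$.

\emph{Step 3: the gain.} By \eqref{id2}, the Gramian of $\Delta_2^{1/2}(K_0-K)x$ in the loop $(K_0,L)$ is $W-Y\le W$. Lemma~\ref{lem:emb}(b) gives $\|e''\|_{\Delta_2}\le\nu r\|f''\|$. Let $y'$ be the response of the loop $(K,L)$ to the same input $f''$. Applying \eqref{id2} to the difference gives $\|y''-y'\|=\|e''\|_{\Delta_2}$. Hence $\|y'\|\le(1+\nu)r\|f''\|\le\frac58\|f''\|$.

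\emph{Step 4: the bound for $S$.} Take $f'=0$ and any $e'$. By \eqref{bil}, \eqref{vh} and \eqref{id2},
\[
\langle e',Sx\rangle=-\langle v',v\rangle\le\nu h^2\|e'\|_{\Delta_2}|x_t|_{Y_t}\le s\|e'\|_{\Delta_2}|x_t|_{Y_t}.
\]
Choose $e'=\Delta_2^{-1}Sx$.\eop

\subsection{Proof of Lemma~\ref{lem:con}}\label{app:con}
Multiply all four differences at time $k$ by $\beta^{T-k}$, keeping their names. They then satisfy \eqref{diff} with the right factor $\bF$ replaced by $\beta\bF$, and likewise in the exchanged version. Set $\delta K_k=0$ and $\delta L_k=0$ for $k\ge T$. Signal norms below are over $t\le k<T$.

Let $x_{k+1}=\beta\bF_kx_k$ with $|x_t|_{Y_t}=1$, and put $\chi=5/4$. Split time into blocks of length $\tau$. Since $Y$ decays and $\sum_{j\ge0}\beta^{2(j+1)\tau}4^{-j}<\chi^2$, Lemma~\ref{lem:cpl} gives
\begin{equation}\label{wt}
\|Rx\|\le\chi r,\qquad\|Sx\|_{\Delta_2^{-1}}\le\chi s,\qquad E|x_T|^2_{Y_T}\le\chi^2 .
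\end{equation}
Let $a$ and $b$ be the suprema of $\|\delta Kx\|_{\tilde\Delta_2}$ and $\|\delta Lx\|$, taken over all $t<T$, all such $x$, and both orders of the two sequences. They are finite. Since $\beta\ge1$, the outputs $\Delta_2^{1/2}\delta K\xi$ and $\delta L\xi$ have Gramians at most $a^2\tilde Y$ and $b^2\tilde Y$ in the tilded loop.

\emph{The control gain.} Let $\xi_t=0$ and $\xi_{k+1}=\tilde\bF_k\xi_k+\bB_ke_k$. Summing the increments of $E\xi_k^T\delta Y_kx_k$ with \eqref{diff} gives
\[
-\langle e,\tilde\Delta_2\delta Kx\rangle=E\xi_T^T\delta Y_Tx_T+\langle\delta L\xi,Rx\rangle+\langle\tilde R\xi,\delta Lx\rangle+\langle e,E[\bB^T\tilde Y_+\bC]\delta Lx\rangle .
\]
By \eqref{id2} and Lemma~\ref{lem:emb}(a),
\[
E|\xi_T|^2_{\tilde Y_T}\le\|e\|^2_{\tilde\Delta_2},\qquad\|\delta L\xi\|\le\nu b\|e\|_{\tilde\Delta_2},\qquad\|\tilde R\xi\|\le\nu r\|e\|_{\tilde\Delta_2}.
\]
Choose $e=\delta Kx$, and use \eqref{mu} and \eqref{wt}. The same argument applies in the other order, so
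\begin{equation}\label{ea}
a\le\chi d_T+\big((1+\chi)\nu r+\mu\big)b\le\tfrac54d_T+\tfrac87b .
\end{equation}

\emph{The disturbance gain.} Now let $\xi_t=0$ and $\xi_{k+1}=\tilde\bF_k\xi_k+\bC_kf_k$. Summing the increments of $E\xi_k^T\delta X_kx_k$ gives
\[
\langle f,\tilde\Delta_1\delta Lx\rangle=E\xi_T^T\delta X_Tx_T+\langle\delta K\xi,Sx\rangle+\langle\tilde S\xi,\delta Kx\rangle+\langle f,E[\bC^T\tilde X_+\bB]\delta Kx\rangle .
\]
If $f$ is extended by zero, $E|\xi_T|^2_{\tilde Y_T}$ is the output energy from time $T$ on. Lemmas~\ref{lem:cpl} and~\ref{lem:emb}(b) therefore give
\[
E|\xi_T|^2_{\tilde Y_T}\le g^2\|f\|^2,\qquad\|\delta K\xi\|_{\Delta_2}\le\nu ga\|f\|,\qquad\|\tilde S\xi\|_{\tilde\Delta_2^{-1}}\le\nu gs\|f\| .
\]
Choosing $f=\delta Lx$ yields $(1-\mu^2)b\le\chi gd_T+((1+\chi)\nu gs+\mu)a$. Since $\nu gs=9/40$,
\begin{equation}\label{eb}
b\le d_T+\tfrac34a .
\end{equation}
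As $\frac87\cdot\frac34=\frac67<1$, inequalities \eqref{ea} and \eqref{eb} imply $a\le17d_T$ and $b\le14d_T$.

\emph{The values.} Take $t=0$ and $\xi_{k+1}=\tilde\bF_k\xi_k$ with $|\xi_0|_{\tilde Y_0}=1$. Then
\[
|\xi_0^T\delta Y_0x_0|=\big|E\xi_T^T\delta Y_Tx_T+\langle\delta L\xi,Rx\rangle+\langle\tilde R\xi,\delta Lx\rangle\big|\le\chi d_T+(1+\chi)rb .
\]
Similarly, $|\xi_0^T\delta X_0x_0|\le\chi d_T+(1+\chi)sa$. Both bounds are at most $9d_T$, because $r\le5/24$ and $s\le9/50$. Removing the weight $\beta^T$ completes the proof.\eop

\subsection{Proof of Theorem~\ref{thm:neg}}\label{app:neg}
We construct a finite game whose backward induction breaks down, and then embed it in a time-invariant plant. Take $\gamma=1$ and a small $\delta>0$. Complex numbers stand for pairs of real numbers, and $^*$ is the conjugate transpose. A bar on a polynomial conjugates its coefficients. The symbols of this subsection are local.

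\emph{Step 1: polynomials.} There are complex polynomials $c,d$ with $c(0)=0$ and $d(0)=1$ such that $b(t)=\int_0^t\bar dc'$ and $a=d-c\bar b$ satisfy
\begin{equation}\label{poly}
\big||d|^2-|b|^2-1\big|<\delta^2\ \text{ and }\ |a|>\tfrac12\ \text{ on }[-1,1],\qquad|a(1)|<2,\qquad|c(1)|>\delta^{-2}.
\end{equation}
It suffices to find piecewise smooth curves with these properties, since $c'$ and $d'$ can then be approximated in $L^1$ by polynomials. Keep the curves constant on $[-1,0]$. Write $b=\sinh p$, $d=e^{\mathrm i\psi}\cosh p$ and $c=e^{\mathrm i\psi}\zeta$, starting from $p=\psi=\zeta=0$.

Two moves respect $b'=\bar dc'$. One changes $p$ and $\zeta$ by the same real amount with $\psi$ fixed. The other changes $\psi$ with $p$ and $c$ fixed, which rotates $\zeta$. Repeat the following cycle: rotate $\zeta$ from the negative real axis to the positive imaginary axis through the second quadrant; raise $p$ to $1/2$; rotate $\zeta$ counterclockwise to the negative real axis; lower $p$ to $0$.

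Each cycle increases $|c|$ by at least $1/2$ and ends with $|a|=1$. Throughout, $\operatorname{Re}\zeta\le1/2$, so $|a|\ge\cosh p-\frac12\sinh p>0.7$. Finitely many cycles give \eqref{poly}.

\emph{Step 2: triangular matrices.} We use the standard example for triangular truncation~\cite{KP}. Let $\rho=1/\ln M$. Let $\varphi$ be the $M\times M$ matrix with entries $\rho/(j-k)$ for $j>k$, and zero otherwise. Then
\[
\|\varphi\|\le1+\rho,\qquad\|\varphi-\varphi^*\|\le\pi\rho,\qquad\|\varphi^*\varphi-\varphi\varphi^*\|\le\pi^2\rho^2 .
\]
The last two bounds use Hilbert's inequalities: the matrices $(1/(j-k))_{j\ne k}$ and $(1/(j+k-1))$ have norm at most $\pi$. For the third bound, each of the two products equals the same Toeplitz matrix minus $\rho^2$ times the Gram matrix of $M$ columns of the second Hilbert matrix.

Below, $o(1)$ refers to $M\to\infty$ with $\delta$ fixed. For the unit vector $q$ with equal positive entries, $q^*\varphi q\to1$. Hence $\mathsf h=(\varphi+\varphi^*)/2$ satisfies $\mathsf hq-q=o(1)$.

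Put $\mc=c(\varphi)$ and $\md=d(\varphi)$, and let $\mb$ be the strictly lower triangular part of $\md^*\mc$. The polynomial $\bar d(s)c(t)-b(t)-(\bar dc-b)(s)$ is divisible by $(t-s)^2$. Therefore
\[
\md^*\mc=b(\varphi)+(\bar dc-b)(\varphi^*)+O(\rho^2).
\]
The first term is strictly lower triangular and the second is upper triangular. Triangular truncation has norm $O(\log M)$, by bisection. Thus $\mb=b(\varphi)+o(1)$, and $\mb,\mc,\md$ are within $o(1)$ of $b(\mathsf h),c(\mathsf h),d(\mathsf h)$.

Put $\Theta=\md^*\md-\mb\mb^*-(1-2\delta^2)I$. For large $M$, \eqref{poly} gives $\delta^2I\le\Theta\le3\delta^2I$. It also shows that $\md$, $\md-\mc\mb^*$ and $a(\varphi)$ have inverses of norm at most $2$.

\emph{Step 3: the finite game.} At stage $0$ the disturbance chooses $v_0\in\mathbb R$. At stages $j=1,\dots,M$ the players choose $u_j,v_j\in\mathbb C$, knowing all earlier inputs. For a parameter $\lambda>0$, set
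\[
f=\md^{-1}(v-\mc u),\quad z_1=u+\mb^*f,\quad z_2=\Theta^{1/2}f+\lambda v_0q,\quad J=|z_1|^2+|z_2|^2+\delta^2v_0^2 .
\]
The controller minimizes $J$, and the disturbance minimizes $J'=v_0^2+|v|^2-J$. Since $f_j-v_j$ depends only on earlier inputs, $f_j$ can serve as the disturbance's decision. Apart from terms containing $v_0$,
\begin{align*}
J&=|u|^2+2\operatorname{Re}f^*\mb u+f^*(\mb\mb^*+\Theta)f,\\
J'&=(1-2\delta^2)|f|^2+2\operatorname{Re}f^*(\md^*\mc-\mb)u+|\mc u|^2-|u|^2 .
\end{align*}
The derivative of $J$ in $u_j$ involves only $v_0$, $u_j$ and the $f_k$ with $k>j$. The derivative of $J'$ in $f_j$ involves only $v_0$, $f_j$ and the $u_k$ with $k\ge j$. By backward induction, each stage $j\ge1$ is regular and prescribes $(u_j,f_j)$ as a multiple of $v_0$ alone.

All these derivatives therefore vanish on the equilibrium path. This means $z_1=0$ and $\md^*v=\Theta^{1/2}z_2$. Then $v=(\md-\mc\mb^*)f$, so $|f|\le2|v|\le8\delta|z_2|$. It follows that on this path
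\[
J'=(1-\delta^2-\lambda^2\vartheta)v_0^2,\qquad\vartheta=1+O(\delta^2),
\]
where $\vartheta$ does not depend on $\lambda$ and the implied constant is absolute. Choose $\lambda\in(0,2)$ so that the coefficient vanishes. Then $\Delta_1=0$ at stage $0$.

\emph{Step 4: a controller with small gain.} Put $\theta=|d(1)|^2-|b(1)|^2-1+2\delta^2$ and $\varsigma=a(1)/(\sqrt\theta\,c(1))$, so that $|\varsigma|<2\delta$. The rule
\[
u=-\bar b(\varphi)f+\lambda v_0\varsigma q
\]
is strictly causal. Write it as $u=\mathcal K(v_0,v)$. Under this rule, $v=a(\varphi)f+\lambda v_0\varsigma\mc q$, and
\begin{align*}
z_1&=(\mb^*-\bar b(\varphi))f+\lambda v_0\varsigma q,\\
z_2&=\Theta^{1/2}a(\varphi)^{-1}v+\lambda v_0\big(q-\varsigma\Theta^{1/2}a(\varphi)^{-1}\mc q\big).
\end{align*}
By Step 2, both $\mb^*-\bar b(\varphi)$ and the last bracket are $o(1)$. For large $M$, therefore, $J\le c_0^2\delta^2(v_0^2+|v|^2)$ with an absolute constant $c_0$.

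\emph{Step 5: the plant.} The form $J$ is positive definite in $(v_0,u,v)$. Choose $\iota>0$ so that $J-\iota|u|^2$ is still positive definite. The state consists of registers $s_1,\dots,s_{M+2}$. At every time, the inputs of all stages act through
\[
s_1^+=v_0,\qquad s_{j+1}^+=(s_j,u_j,v_j),\quad1\le j\le M .
\]
Thus $s_{M+1}$ holds a complete play of the game. Let $s_{M+2}^+$ be the value of $u-\mathcal K(v_0,v)$ on that play. For a large $\varpi$, define
\[
|y|^2=\iota\sum_j|u_j|^2+(J-\iota|u|^2)(s_{M+1})+\varpi|s_{M+2}|^2 .
\]
After rescaling the control, this is a plant of the form \eqref{sys}. It is nilpotent and exactly observable. A trajectory is a family of separate plays, one starting at each time. Hence $\mathcal K$ defines an admissible state feedback, and $\gamma_\infty\le c_0\delta$ for every $\varpi$.

The iterates \eqref{iter} are block diagonal, and block $j$ of $P^{(i+1)}$ is computed from block $j+1$ of $P^{(i)}$. Block $M+1$ of $P^{(1)}$ does not contain $\varpi$. Starting from it, the iteration reproduces the backward induction of Step 3. So either $P^{(M+1)}$ or an earlier iterate is not regular.

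On the other hand, backward induction for the cost $J+\varpi|u-\mathcal K(v_0,v)|^2$, if regular, produces a block diagonal fixed point of $\mathcal R$. Use $e=\sqrt\varpi\,(u-\mathcal K(v_0,v))$ as the controller's decision. As $\varpi\to\infty$, this cost tends to $|e|^2+J|_{u=\mathcal K(v_0,v)}$. In the limiting game the decisions decouple, and each player minimizes a strictly convex quadratic function if $c_0\delta<1$. All its stages are regular, and by continuity this persists for large $\varpi$. The resulting fixed point has nilpotent closed loops, so it is stabilizing. Since $\delta$ is arbitrarily small, the theorem follows.\eop

\end{document}
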